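# A SHARP CONDITION ON THE WEIGHTS FOR ESTIMATING MIXTURES OF TRANSLATES OF AN ARBITRARY DISTRIBUTION, AND THE MINIMAX EXPONENT FOR GEOMETRIC WEIGHTS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Yakowitz [16] constructed a consistent estimator for identifiable finite mixtures. It applies, in particular, to the translates of any known cdf $F$, although arbitrary mixtures of such translates need not be identifiable. We determine how far finiteness can be relaxed through a bound on the weights, when nothing is assumed about $F$ or about the locations of the components.

Let $r_k$ be the mass left when the $k$ heaviest components are removed. In Section 2 we construct an estimator which is strongly consistent, for every $F$ and in every dimension, whenever $\sum k^{-2}\log(1/r_k)=\infty$. No bound on $r_k$ for which this series converges ensures even identifiability for every $F$.

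Sections 3 and 4 contain the main result, which concerns mixtures on the line with $r_k\le Ae^{-ck}$. Put

$$\beta=\beta(c)=\frac{\pi}{2\arctan(\pi/c)}>1. \tag{1}$$

For every $F$ the same estimator has Lévy risk at most $(\log n)^{-(\beta-1)+o(1)}$ from $n$ observations. If the characteristic function of $F$ has compact support, no estimator has a better exponent uniformly over these mixtures. The minimax exponent is $\beta-\frac12$ when $F$ is normal and $\beta$ when $F$ is Cauchy. Section 5 gives a consequence for empirical Bayes estimation.

**1. Introduction.** Let $F$ be a known distribution on $R^d$. The statistician observes independent rv's $X_1,\dots,X_n$ with distribution

$$Q(G)=\int F(x-\theta)\,dG(\theta)=F*G,$$

and is to estimate $G$. We use the same letter for a cdf and its measure. As in [16], $L$ and $P$ are the Lévy and Prohorov distances, so that $L\le P\le1$.

For a finite signed measure $\sigma$, let $\|\sigma\|$ be its total variation, let $\psi_\sigma(t)=\int e^{it\cdot\theta}d\sigma(\theta)$, and define

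$$r_k(\sigma)=\min\{|\sigma|(R^d\setminus E): E\text{ has at most }k\text{ points}\}.$$

Our condition on the mixing distribution is

$$\sum_{k\ge1}k^{-2}\log\frac1{r_k(G)}=\infty, \tag{2}$$

where $\log(1/0)=\infty$. It forces $G$ to be discrete, but the mass points may be unbounded or everywhere dense. It holds for finite mixtures and when $r_k$ is of order $e^{-k/\log k}$. It fails when $r_k$ is of order $e^{-k/\log^2k}$. For $c>0$ and $A\ge1$ we write

$$\mathcal G(c,A)=\{G: r_k(G)\le Ae^{-ck}\text{ for all }k\ge0\}.$$

By the stick-breaking representation and the law of large numbers, a Dirichlet process of total mass $M$ lies almost surely in $\bigcup_A\mathcal G(c,A)$ for each $c<1/M$.

Finite mixtures of translates are identifiable for every $F$ by a theorem of Yakowitz and Spragins [17]. The usual results on infinite mixtures, from Teicher [13] to the recent paper [7], restrict the zeros of $\psi_F$. Sharp rates for a bounded number of components are given by Heinrich and Kahn [4] and Wu and Yang [15].

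With unrestricted weights, logarithmic rates go back to Carroll and Hall [1]. If $\psi_F$ decays like $\exp(-|t|^b)$, the minimax Wasserstein rate under moment conditions is $(\log n)^{-1/b}$ (Dedecker and Michel [2]). Nguyen [9] obtained this rate for Dirichlet process mixtures. For normal $F$ and bounded locations the rate is $\log\log n/\log n$ [15]. These exponents are the limits of ours as $c\to0$. We know of no earlier determination of the exponent for geometric weights, even for normal $F$.

The uniqueness theorem of Section 2 is related to the gap theorems of Levinson and Beurling (see [6]), in which mass decays with distance from the origin instead of with rank. The connection between uniqueness and completeness of exponentials goes back to Krein (see [8]), and Poltoratski [10] has solved the completeness problem on the line in general. Theorem 1 can presumably also be extracted from his solution. We give a short direct proof, whose method leads to the rates. Two of its ingredients are classical: rational approximation of series of simple fractions (see [12]), and the length-area method for multivalent functions (see [3]). Our estimator is of the minimum distance type of Wolfowitz [14].

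Throughout, $K$ and $\kappa$ denote positive constants which may change from line to line.

**2. Construction of an estimator for a countable mixing distribution.** For a real signed measure $\sigma$ on the line, put $C_\sigma(z)=\int(\theta-z)^{-1}d\sigma(\theta)$. In the upper half plane $\Pi$, the function $\pi^{-1}\operatorname{Im}C_\sigma$ is the Poisson integral of $\sigma$. Also $C_\sigma(z)=i\int_0^\infty e^{itz}\psi_\sigma(-t)\,dt$, whence

$$|C_\sigma(x+iy)|\le\int_0^\infty e^{-ty}|\psi_\sigma(t)|\,dt. \tag{3}$$

When $\|\sigma\|\le1$ we write $f(z)=C_\sigma(z+i)$. We write $f_k$ for the same function formed from the $k$ atoms of $\sigma$ which are largest in absolute value. Then $f_k$ is rational of degree at most $k$, and on the closure of $\Pi$,

$$|f|\le1,\qquad |f-f_k|\le r_k(\sigma),\qquad \|f'-f_k'\|_{L^2(\Pi)}\le r_k(\sigma). \tag{4}$$

The last inequality follows from Minkowski's, since $\iint_\Pi|\theta-i-z|^{-4}\,dx\,dy=\pi/4$.

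LEMMA 1. *If $D=\{z\in\Pi: s\le-\log|f_k(z)|\le s'\}$, where $s<s'$, then*

$$\iint_D|f_k'/f_k|^2\,dx\,dy\le\pi k(s'-s).$$

PROOF. We may assume $f_k\not\equiv0$. The function $g(z)=f_k(z-i)$ takes no value more than $k$ times. By the substitution $w=g(z)$, the integral of $|g'/g|^2$ over the part of the whole plane where $s\le-\log|g|\le s'$ is at most $2\pi k(s'-s)$. Since $g$ has real coefficients, $\Pi$ contributes one half of this integral. Finally, $D+i\subset\Pi$. ∎

LEMMA 2. *Let $\sigma$ be a real measure on the line with $\|\sigma\|\le1$ and $\sum k^{-2}\log(1/r_k(\sigma))=\infty$. If $\psi_\sigma=0$ on an interval $[-a,a]$, $a>0$, then $\sigma=0$.*

PROOF. If $\sigma$ has finite support, then $\psi_\sigma$ is entire and the assertion is clear. Otherwise the numbers $s_k=\log(1/r_k(\sigma))$ are finite and increase to infinity. Since $f$ is bounded, analytic and not identically zero,

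$$\int\frac{-\log|f(x)|}{1+x^2}\,dx<\infty. \tag{5}$$

Take $k$ large, write $s=s_k$, and let $E_k=\{x\in R:|f(x)|>e^{-s/2}\}$. By (3), $|f(x+iy)|\le e^{-ay}$. Thus for $x\in E_k$, (4) gives

$$|f_k(x)|\ge e^{-0.6s},\qquad |f_k(x+is/a)|\le2e^{-s}\le e^{-0.9s}.$$

Consider the vertical segment joining these two points, and the part of it where $0.6s\le-\log|f_k|\le0.9s$. By the Schwarz inequality, the integral of $|f_k'/f_k|^2$ over this part is at least $(0.3s)^2a/s$. Integrating over $E_k$ and using Lemma 1, we find that $E_k$ has measure at most $Bk$, where $B=11/a$.

Hence $-\log|f|\ge s_k/2$ on at least half of $[2Bk,4Bk]$. This interval therefore contributes at least $\kappa s_k/k$ to (5). Now let $k$ run through the powers of 2. Since $s_k$ is monotone, the hypothesis implies $\sum_l2^{-l}s_{2^l}=\infty$, which contradicts (5). ∎

THEOREM 1. *Let $G$ be a distribution on $R^d$ satisfying (2), and let $G'$ be any distribution. If $\psi_G=\psi_{G'}$ near the origin, then $G=G'$. In particular, for every $F$, $Q(G)=Q(G')$ implies $G=G'$.*

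PROOF. Projection on a line does not increase $r_k$, so by the Cramér–Wold theorem we may take $d=1$. Suppose $\psi_G=\psi_{G'}$ on $[-4a,4a]$.

The functions $e^{it\theta}$, $|t|\le a$, span a dense subspace of $L^2(G)$. For suppose $u$ has norm 1 and is orthogonal to them. The real and imaginary parts of the measure $uG$ then have transforms vanishing on $[-a,a]$, and their tails $r_k$ are at most $r_k(G)^{1/2}$. By Lemma 2 both vanish, which is impossible.

Let $V_j$ be the closed span in $L^2(G+G')$ of the $e^{it\theta}$ with $|t|\le ja$. A trigonometric sum with frequencies in $[-2a,2a]$ has the same norm in $L^2(G)$ as in $L^2(G')$. Hence $V_2=V_1$. Multiplying by exponentials, we obtain $V_{j+1}=V_j$ for all $j\ge1$, so that $V_1$ contains every exponential. The continuous functional $u\mapsto\int u\,d(G-G')$ vanishes on $V_1$. Thus $G=G'$. ∎

*Algorithm for the estimator.*

*Notation.* Let $\mathcal G_0$ be the set of finite mixing distributions with rational mass points and weights, enumerated once and for all. Let $\psi_n$ be the empiric characteristic function of $X_1,\dots,X_n$, where $n\ge3$. Let $w$ be the product of $d$ standard Cauchy densities, and put

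$$D_n(G')^2=\int|\psi_n-\psi_F\psi_{G'}|^2\,w\,dt.$$

*Step 1.* Say that $G'\in\mathcal G_0$ *fits* if $D_n(G')<2n^{-1/8}$.

*Step 2.* Find the largest $j\in\{1,\dots,n^2\}$ for which some member of $\mathcal G_0\cap\mathcal G(j/n,\log n)$ fits. Let $G_n$ be the first such member.

*Step 3.* If there is no such $j$, let $G_n$ be the first member of $\mathcal G_0$ which fits. If none fits, let $G_n$ be the unit mass $\delta_0$.

THEOREM 2. *For every $F$ on $R^d$ and every $G$ satisfying (2), $L(G_n,G)\to0$ with probability 1.*

PROOF. For each $t$, $E|\psi_n(t)-\psi_F(t)\psi_G(t)|^4\le Kn^{-2}$, with $K$ absolute. By the inequalities of Jensen and Markov,

$$\Pr[D_n(G)>n^{-1/8}]\le Kn^{-3/2}. \tag{6}$$

The set $\mathcal G_0$ is weakly dense and $D_n$ is weakly continuous. So outside the event in (6) some distribution fits, and

$$\Big(\int|\psi_F|^2\,|\psi_{G_n}-\psi_G|^2\,w\,dt\Big)^{1/2}\le3n^{-1/8}. \tag{7}$$

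With probability 1, (7) holds for all large $n$. Then $\psi_{G_n}\to\psi_G$ in $L^2$ of a cube about the origin on which $|\psi_F|\ge\frac12$.

The mass of $G_n$ outside $[-2/u,2/u]^d$ is at most twice the average of $1-\operatorname{Re}\psi_{G_n}$ over $[-u,u]^d$. It follows that $\{G_n\}$ is tight. Every limit point has characteristic function $\psi_G$ near the origin, and so equals $G$ by Theorem 1. ∎

The next theorem shows that (2) cannot be replaced by any bound on the tails for which the series converges.

THEOREM 3. *Let $1\ge q_1\ge q_2\ge\cdots>0$ and $\sum k^{-2}\log(1/q_k)<\infty$. Let $F$ have the Fejér density $\sin^2x/(\pi x^2)$. There are distinct distributions $G,G'$ on the integers such that $Q(G)=Q(G')$ and $r_k(G),r_k(G')\le q_k$ for all $k\ge1$.*

PROOF. We use the classical product construction associated with Ingham [5]. Put

$$\Omega(x)=\log(1/q_{\lceil2x\rceil+1})+2\log(1+x),\qquad a_l=e2^{-l},\qquad m_l=2\lceil\Omega(2^{l+1})\rceil.$$

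By hypothesis $\sum m_la_l<\infty$. Choose $l_0$ so that $\sum_{l\ge l_0}m_la_l\le1$. Then

$$u(x)=\prod_{l\ge l_0}\Big(\frac{\sin a_lx}{a_lx}\Big)^{m_l}$$

is the characteristic function of a symmetric distribution on $[-1,1]$. For $2^l\le|x|<2^{l+1}$ the $l$th factor is at most $e^{-m_l}$. Hence $0\le u(x)\le Ke^{-\Omega(|x|)}$.

The Fourier series $\sum u(j)e^{ijt}$ converges absolutely and vanishes for $1\le|t|\le\pi$. So the transform of $\sigma=\sum(-1)^ju(j)\delta_j$ vanishes on $[-2,2]$, which is the support of $\psi_F$. In particular the positive and negative parts $\sigma^\pm$ have the same mass $m\ge1$. For small $\eta>0$ define

$$G=(1-\eta m)\delta_0+\eta\sigma^+,\qquad G'=(1-\eta m)\delta_0+\eta\sigma^-. \tag{8}$$

Then $G\ne G'$ and $Q(G)=Q(G')$. Both tails $r_k$ are at most $\eta\sum_{|j|\ge k/2}u(j)\le K\eta q_k$, and we take $\eta\le1/K$. ∎

The example extends to $R^d$ on placing $G,G'$ on the first axis and taking $F$ to be a product.

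**3. The rate of the estimator for geometric weights.** From now on $d=1$. The next lemma is a quantitative form of Lemma 2, and it is here that the number (1) arises. The function $f$ is as in (4).

LEMMA 3. *Let $c>0$ and $1/\beta(c)<\rho<1$. Let $\sigma$ be real, with $\|\sigma\|\le1$ and $r_k(\sigma)\le Ae^{-ck/2}$ for all $k$, where $A\ge1$. Suppose $R\ge2$ and $|f(z)|\le e^{-S}$ for $\operatorname{Im}z\ge R$. Then*

$$S\le KR^\rho\Big(1+\log A+\log\frac1{|f(i)|}\Big),$$

*where $K$ depends only on $c$ and $\rho$.*

PROOF. Denote the expression in parentheses by $S_0$. We may assume $S_0\le S$. Put

$$\lambda=\log(S/S_0),\qquad\alpha=\pi\rho/2,\qquad W=S_0+\min(-\log|f|,S),\qquad\ell=\log W.$$

Note that $\tan\alpha>\pi/c$. The function $W$ is superharmonic and locally Lipschitz for $\operatorname{Im}z>-1$, and $W\ge1$ on $\Pi$. We shall bound $\mathcal E=\iint_\Pi|\nabla\ell|^2$ from both sides.

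*The upper bound.* Fix $\Delta\ge1$ so large that

$$(1+2e^{-\Delta})^2(1+2/\Delta)\,\pi/c\le\tan\alpha.$$

For $j\ge0$ let

$$\Pi_j=\{z\in\Pi: j\Delta\le-\log|f(z)|<(j+1)\Delta\},\qquad k=k_j=\big\lceil(2/c)(\log A+(j+2)\Delta)\big\rceil.$$

Then $r_k(\sigma)\le e^{-(j+2)\Delta}$. On $\Pi_j$ we therefore have $|f-f_k|\le e^{-\Delta}|f|$. Consequently $\log|f|$ and $\log|f_k|$ differ there by at most 1, and

$$|f'/f|\le(1+e^{-\Delta})|f_k'/f_k|+e^{(j+1)\Delta}|f'-f_k'|.$$

By Lemma 1 and (4),

$$\|f'/f\|_{L^2(\Pi_j)}\le(1+e^{-\Delta})\sqrt{\pi k_j(\Delta+2)}+e^{-\Delta}\le(1+2e^{-\Delta})\sqrt{\pi k_j(\Delta+2)}.$$

Almost everywhere on $\Pi_j$ we have $|\nabla\ell|\le|f'/f|/(S_0+j\Delta)$, and $\nabla\ell=0$ there if $j\Delta>S$. Moreover $k_j\le(2/c)(S_0+j\Delta)+K$. Summing over $j$, we obtain

$$\mathcal E\le(1+2e^{-\Delta})^2\pi(\Delta+2)\sum_{0\le j\le S/\Delta}\frac{k_j}{(S_0+j\Delta)^2}\le2\lambda\tan\alpha+K. \tag{9}$$

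*The lower bound.* Write $z=ie^{\tau+i\omega}$, where $\tau\in(-\infty,\infty)$ and $|\omega|<\pi/2$. Dirichlet integrals and superharmonicity are preserved by this change of variables.

Let $\chi\ge0$ be a Lipschitz function of bounded support on this strip which vanishes on its edges. Superharmonicity gives $\iint\nabla W\cdot\nabla(\chi/W)\ge0$, that is, $\iint\chi|\nabla\ell|^2\le\iint\nabla\chi\cdot\nabla\ell$. Hence

$$\mathcal E\ge\iint\big[(1+\chi)|\nabla\ell|^2-\nabla\chi\cdot\nabla\ell\big]\,d\tau\,d\omega. \tag{10}$$

Put $\tau_0=\log2$ and $\tau_1=\log R$, and choose

$$v(\omega)=\frac{\cos\rho\omega}{\cos\alpha},\qquad\chi=(v(\omega)^2-1)\,\zeta(\tau).$$

Here $\zeta=1$ on $[\tau_0,\tau_1]$, and $\zeta$ falls linearly to zero over the two adjacent unit intervals.

Over those two intervals the integrand in (10) is at least $-|\nabla\chi|^2/4\ge-K$. Beyond them it is nonnegative. For $\tau_0<\tau<\tau_1$, completing two squares gives

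$$v^2\ell_\tau^2+v^2\ell_\omega^2-2vv'\ell_\omega\ \ge\ 2\rho v^2\ell_\tau-\rho^2v^2-v'^2\ =\ 2\rho v^2\ell_\tau-\frac{\rho^2}{\cos^2\alpha}.$$

It follows that

$$\mathcal E\ge2\rho\int v^2\,[\ell(\tau_1,\omega)-\ell(\tau_0,\omega)]\,d\omega-\frac{\pi\rho^2}{\cos^2\alpha}\log R-K. \tag{11}$$

*The two ends.* The minimum principle for the bounded function $W$ in $0<\operatorname{Im}z<R$ gives $W(z)\ge S\operatorname{Im}z/R$. Thus

$$\ell(\tau_1,\omega)\ge\log S+\log\cos\omega.$$

In the half disc of radius 2, harmonic measure at $i$ has density at least $\kappa\cos\omega$ on the arc, as one sees by reflecting the Poisson kernel of the disc. Hence

$$\int W(\tau_0,\omega)\cos\omega\,d\omega\le KW(i)\le2KS_0.$$

By Jensen's inequality, the average of $\ell(\tau_0,\omega)+\log\cos\omega$ with weight $v^2$ is at most $\log S_0+K$. Since $\log\cos\omega$ is integrable, the integral in (11) is at least $\lambda\int v^2d\omega-K$.

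Finally,

$$2\rho\int_{-\pi/2}^{\pi/2}v^2\,d\omega=\frac{\pi\rho}{\cos^2\alpha}+2\tan\alpha.$$

When (9) and (11) are compared, the terms $2\lambda\tan\alpha$ cancel. What remains is $\lambda\le\rho\log R+K$. ∎

LEMMA 4. *Fix $c,B>0$ and $0<\epsilon<1$. The following holds for all sufficiently large $S$. If $G,G'\in\mathcal G(c,S^B)$, $S^{-B}\le Y\le S^B$, and*

$$Y|C_{G-G'}(z)|\le e^{-S}\quad\text{for }\operatorname{Im}z\ge Y,$$

*then $P(G,G')\le YS^{-\beta(c)+\epsilon}$.*

PROOF. Put $C=C_{G-G'}$ and $h=YS^{-\beta+\epsilon/2}$. We may assume $h<1$. Fix an integer $m\ge2(B+\beta)/\epsilon$, and fix $\rho\in(1/\beta,1)$ with $\rho(\beta-\epsilon/2)<1$.

Let $x$ be real, and let $y=jh/2$ with $1\le j\le m$. Let $\sigma$ be the image of $\frac12(G-G')$ under $\theta\mapsto(\theta-x)/y$. Keeping $\lfloor k/2\rfloor$ atoms of each distribution shows that $r_k(\sigma)\le S^Be^{c/2}e^{-ck/2}$. The corresponding function is $f(z)=\frac12yC(x+y(z+i))$.

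Lemma 3 applies with $R=Y/y$, and $2\le R\le2S^{\beta-\epsilon/2}$ for large $S$. By the choice of $\rho$, there is $\eta>0$ such that for large $S$,

$$|C(x+ijh)|\le4h^{-1}\exp(-S^\eta)\qquad\text{for all real }x\text{ and }1\le j\le m. \tag{12}$$

Let $Z$ have density proportional to $\prod_{j=1}^m(x^2+j^2)^{-1}$. By partial fractions, this density is a linear combination of the Poisson kernels at heights $1,\dots,m$. Let $\mu,\mu'$ be the convolutions of $G,G'$ with the law of $hZ$. By (12), their densities differ by at most $Kh^{-1}\exp(-S^\eta)$.

Let $E$ be the set of points within distance 1 of the $\lceil S\rceil$ heaviest atoms of $G$. Since $\Pr[|Z|\ge u]\le Ku^{1-2m}$,

$$P(\mu,\mu')\le\|(\mu-\mu')^+\|\le KSh^{-1}e^{-S^\eta}+\mu(E^c),\qquad\mu(E^c)\le S^Be^{-cS}+Kh^{2m-1}.$$

Thus $P(\mu,\mu')\le Kh$. The same tail bound shows that $P(G,\mu)$ and $P(G',\mu')$ are at most $Kh^{1-1/(2m)}\le KhS^{\epsilon/4}$. The triangle inequality completes the proof. ∎

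For $0<b<\infty$ we consider the condition

$$(\mathrm A_b)\qquad|\psi_F(t)|\ge\kappa\exp(-K|t|^b)\quad\text{for all }t.$$

We agree that *every* $F$ satisfies $(\mathrm A_\infty)$, and that $1/\infty=0$. Let $\mathcal G_1(c,A)$ consist of the members of $\mathcal G(c,A)$ supported in $[-1,1]$.

THEOREM 4. *Let $c>0$, $A\ge1$ and $\epsilon>0$.*

(i) *If $F$ satisfies $(\mathrm A_b)$, $0<b\le\infty$, then for all large $n$,*

$$\sup_{G\in\mathcal G(c,A)}E\,P(G_n,G)\le(\log n)^{-(\beta-1+1/b)+\epsilon}.$$

(ii) *Let $F$ be arbitrary, and restrict $\mathcal G_0$ in the algorithm to distributions on $[-1,1]$. Then for all large $n$,*

$$\sup_{G\in\mathcal G_1(c,A)}E\,P(G_n,G)\le(\log n)^{-\beta+\epsilon}.$$

The algorithm requires no knowledge of $c$ or $A$.

PROOF. The event in (6) contributes $O(n^{-3/2})$ to the risk, so we work outside it.

The set $\mathcal G_0\cap\mathcal G(c,A)$ is weakly dense in $\mathcal G(c,A)$. Indeed, one may keep finitely many atoms, move them to nearby rational points, round down all weights but the largest, and give the surplus to the largest. None of this increases any $r_k$. The same holds on $[-1,1]$. Consequently, for large $n$, Step 2 selects some $j\ge\lfloor cn\rfloor$. For any fixed $c'<c$, both $G$ and $G_n$ then belong to $\mathcal G(c',\log n)$. Put $\sigma=G_n-G$.

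(i) Let $T=a(\log n)^{1/b}$, with $a>0$ so small that $|\psi_F|\ge n^{-1/32}$ on $[-T,T]$ for large $n$. By (7) and the Schwarz inequality, $\int_0^T|\psi_\sigma|\le n^{-1/16}$ for large $n$. Put $Y=(\log n)/T$. For $\operatorname{Im}z\ge Y$, (3) gives

$$Y|C_\sigma(z)|\le Yn^{-1/16}+2/n\le n^{-1/20}.$$

Apply Lemma 4 with $S=(\log n)/20$, with $c'$ in place of $c$, and with a smaller $\epsilon$. Since $\beta$ is continuous, the assertion follows on taking $c'$ close to $c$.

(ii) Now $\psi_\sigma$ is entire, $|\psi_\sigma(t)|\le2e^{|t|}$, and $|\psi_\sigma'|\le2$ on the real line. Choose $a$ with $|\psi_F|\ge\frac12$ on $[-a,a]$. By (7) and the bound on the derivative, $|\psi_\sigma|\le Kn^{-1/12}$ on $[-a,a]$. The two-constants theorem, applied in the disc $|t|<2a$ slit along this interval, gives $|\psi_\sigma|\le Kn^{-\kappa}$ on the disc $|t|\le a$.

Put $T=\log n/(\log\log n)^2$. The three-circles theorem with radii $a,T,2T$ gives, for large $n$,

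$$\max_{|t|\le T}\log|\psi_\sigma(t)|\le-\frac{\kappa\log n}{\log\log n}+2T+K\le-2T.$$

By (3), $|C_\sigma(z)|\le e^{-T/2}$ for $\operatorname{Im}z\ge1$. Apply Lemma 4 as before, with $Y=1$ and $S=T/2$. ∎

**4. Distribution families for which the exponent cannot be improved.** For $0<b<\infty$ we consider the condition

$$(\mathrm B_b)\qquad\text{for large }|t|,\ \psi_F\text{ is continuously differentiable and }|\psi_F(t)|+|\psi_F'(t)|\le\exp(-\kappa|t|^b).$$

Condition $(\mathrm B_\infty)$ means that $\psi_F$ has compact support.

THEOREM 5. *Let $F$ satisfy $(\mathrm B_b)$, $0<b\le\infty$, and let $c,\epsilon>0$. For all large $n$, every estimator $\hat G$ based on $n$ observations satisfies*

$$\sup_{G\in\mathcal G(c,1)}E\,L(\hat G,G)\ge(\log n)^{-(\beta-1+1/b)-\epsilon}.$$

*If $b\ge1$, it also satisfies*

$$\sup_{G\in\mathcal G_1(c,1)}E\,L(\hat G,G)\ge(\log n)^{-\beta-\epsilon}.$$

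*Both bounds remain true when the suprema are confined to finite mixtures with $O(\log n)$ components.*

PROOF. We use the familiar device of two distributions with matching moments (see [15]). The mass points must be placed so that the weights decrease at the prescribed rate.

Fix $\gamma$ with $\beta<\gamma<\beta+\epsilon$. For $|j|\le N$ put $x_j=\operatorname{sgn}(j)|j|^\gamma$, and let

$$p_N(z)=z\prod_{l=1}^N(1-z^2/l^{2\gamma}),\qquad w_j=1/p_N'(x_j).$$

Then $w_0=1$, and $w_j$ has the sign of $(-1)^j$. The $w_j$ are proportional to the coefficients of a divided difference of order $2N$, so that

$$\sum_jw_jx_j^s=0\qquad(0\le s<2N). \tag{13}$$

For $1\le j\le N$, the factors $1-(j/l)^{2\gamma}$ with $l>N$ lie in $(0,1)$. Hence

$$\log\frac1{|w_{\pm j}|}\ge\sum_{l\ge1,\ l\ne j}\log|1-(j/l)^{2\gamma}|.$$

The right side does not depend on $N$. After division by $j$, it is a Riemann sum for an integrable function which is monotone on $(0,1)$ and on $(1,\infty)$. As $j\to\infty$ it therefore tends to

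$$\int_0^\infty\log|1-u^{-2\gamma}|\,du=2\gamma\ \mathrm{p.v.}\!\int_0^\infty\frac{du}{1-u^{2\gamma}}=\pi\cot\frac\pi{2\gamma}>\pi\cot\frac\pi{2\beta}=c.$$

Thus $|w_j|\le Ke^{-c|j|}$, uniformly in $N$.

Given $Y>0$, put $h=YN^{-\gamma}$ and $\sigma=\sum w_j\delta_{hx_j}$. Define $G,G'$ by (8), with $m=\|\sigma^+\|=\|\sigma^-\|\le K$. Both are supported in $[-Y,Y]$. For $k\ge1$, each has at most $k$ mass points among the origin and the $hx_j$ with $|j|\le k-2$. Hence their tails $r_k$ are at most $K\eta e^{-ck}$. We fix $\eta$, independently of $N$, so small that $G,G'\in\mathcal G(c,1)$.

The masses of $G$ and $G'$ at the origin differ by $\eta$, and neither has other mass in $(-h,h)$. So

$$L(G,G')\ge\min(h,\eta/2). \tag{14}$$

It remains to compare the mixtures. By $(\mathrm B_b)$, $F$ has a density $\varphi$. Let $\xi$ be a smooth even function which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $g$ have Fourier transform $\psi_F(t)\xi(t/T)$, so that $\|g\|_1\le K$. Put $u(t)=\psi_F(t)(1-\xi(t/T))$. The Schwarz inequality and Plancherel's theorem give, for large $T$,

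$$\|\varphi-g\|_1\le K(\|u\|_2+\|u'\|_2).$$

This is at most $n^{-2}$ for large $n$ if $T=a(\log n)^{1/b}$, with $a\ge1$ a sufficiently large constant.

Suppose that $N\ge\log n$ and $YT\le N/4$. We use Taylor's formula, (13), and Bernstein's inequality $\|g^{(s)}\|_1\le T^s\|g\|_1$. They give

$$\|g*\sigma\|_1\le\|\sigma\|\,\|g\|_1\frac{(YT)^{2N}}{(2N)!}\le K(e/8)^{2N}\le Kn^{-2}.$$

Hence $\|Q(G)-Q(G')\|\le Kn^{-2}$, and the two laws of the whole sample differ by $O(1/n)$ in total variation. By the triangle inequality, for large $n$ every estimator has risk at least $\frac14L(G,G')$ at one of $G,G'$.

For the first assertion take $N=\lceil\log n\rceil$ and $Y=N/(4T)$. Then $h$ is of order $(\log n)^{1-1/b-\gamma}$, and (14) gives the result. For the second, note that $(\mathrm B_b)$ implies $(\mathrm B_1)$ when $b\ge1$. Take $T=a\log n$, $N=\lceil4T\rceil$ and $Y=1$. Then $h$ is of order $(\log n)^{-\gamma}$. ∎

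Theorems 4 and 5 together show that the minimax risk, in either $L$ or $P$, is $(\log n)^{-\nu+o(1)}$ in the following cases.

| $F$ | $\nu$ over $\mathcal G(c,A)$ | $\nu$ over $\mathcal G_1(c,A)$ |
|---|---|---|
| $\psi_F$ of compact support, such as Fejér's | $\beta-1$ | $\beta$ |
| Normal | $\beta-\frac12$ | $\beta$ |
| Symmetric stable of index $b\in(1,2)$ | $\beta-1+1/b$ | $\beta$ |
| Cauchy | $\beta$ | $\beta$ |

By Theorem 4, the first row is the worst case among all $F$. For example, $c=\pi$ gives $\beta=2$. The exponent with unrestricted locations is then 1 in the worst case, $\frac32$ for the normal family, and 2 for the Cauchy family. We have not determined the factor $(\log n)^{o(1)}$.

**5. Application to empirical Bayes estimation.** Let $(X_i,\theta_i)$ be independent pairs, where $\theta_i$ has distribution $G$ and, given $\theta_i$, $X_i$ has density $\varphi(x-\theta_i)$. Let $g$ be bounded and continuous. The statistician estimates $g(\theta_{n+1})$ by $t_n(X_1,\dots,X_{n+1})$, with squared error loss. The Bayes rule is

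$$t_G=\frac{\varphi*(gG)}{\varphi*G},$$

with $0/0=0$, and the risk of $t_n$ exceeds the Bayes risk by $E(t_n-t_G(X_{n+1}))^2$. Following Robbins [11], we call $\{t_n\}$ asymptotically optimal on a class if this excess tends to zero at each of its members.

THEOREM 6. *Let $1\ge q_1\ge q_2\ge\cdots>0$, and consider the class of discrete $G$ with $r_k(G)\le q_k$ for all $k\ge1$. An asymptotically optimal sequence exists on this class for every density $\varphi$ and every bounded continuous $g$ if and only if $\sum k^{-2}\log(1/q_k)=\infty$.*

PROOF. Suppose the series diverges, and take $t_n=t_{G_n}(X_{n+1})$. By Theorem 2, $G_n\Rightarrow G$ with probability 1. The maps $\theta\mapsto\varphi(\cdot-\theta)$ and $\theta\mapsto g(\theta)\varphi(\cdot-\theta)$ are bounded and continuous into $L^1$. Hence, with probability 1,

$$\int|t_{G_n}-t_G|\,(\varphi*G)\,dx\le\|\varphi*(gG_n-gG)\|_1+\sup|g|\cdot\|\varphi*(G_n-G)\|_1\to0.$$

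All the rules are bounded by $\sup|g|$, so the excess risk tends to zero.

Suppose the series converges. Take $F,G,G'$ from the proof of Theorem 3, and let $g(\theta)=\sin^2(\pi\theta/2)$. Since $G$ is carried by the even integers, $t_G=0$. Since $G'$ gives positive mass to the odd integers, $E\,t_{G'}(X_1)>0$. The observations have the same law under $G$ and $G'$, so no sequence $t_n$ can approach both rules in mean square. ∎
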